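# The global minimax exponent for Darcy functionals in dimension three and higher, and the failure of linearization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate a smooth, compactly supported linear functional of a conductivity from white-noise observations of its Darcy potential, with a positive source and no assumption on the critical points. Let $d\ge3$ and $s\ge d+1$. On every smooth bounded domain and for every nonzero functional, the minimax exponent over the full $H^s$ ball of radius $R$, with lower bound $1/R$ and unknown boundary values of the conductivity, exceeds $s/(2s+4)$ and decreases to it as $R\to\infty$. The linearized experiment behaves differently. For $d\ge2$ and $s>d/2+1$, its exponent is at least $(2s+1)/(4s+8)$ at every smooth reference. For $d\ge3$ and each such $s$, we construct smooth references, with degenerate critical points, whose local nonlinear exponent is strictly smaller. The lower bounds come from a chain of saddle-nodes that amplifies small perturbations of the conductivity into shears of the gradient flow.

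**Keywords.** Darcy inverse problem, minimax rates, linear functionals, gradient flow, saddle-node, mixing.

**MSC 2020.** Primary 62G05, 62G20. Secondary 35R30, 37D10, 37B40.

## 1 Introduction

### 1.1 The question

Let $\Omega\subset\mathbb R^d$ be a smooth bounded domain and let $g\in C^\infty(\overline\Omega)$ be strictly positive. A positive conductivity $f$ determines a potential $u_f$ through
$$L_fu_f=\operatorname{div}(f\nabla u_f)=g,\qquad u_f|_{\partial\Omega}=0 .$$
We observe $Y=u_f+N^{-1/2}\mathbb W$, where $\mathbb W$ is white noise on $L^2(\Omega)$. The target is $\Phi(f)=\int f\psi$ for a fixed nonzero $\psi\in C_c^\infty(\Omega)$. For a class $\mathcal F$ put
$$\mathcal R_N(\mathcal F)=\inf_{\widehat\Phi}\sup_{f\in\mathcal F}\mathbb E_f|\widehat\Phi-\Phi(f)|,\qquad e(\mathcal F)=\liminf_{N\to\infty}\frac{\log(1/\mathcal R_N(\mathcal F))}{\log N}.$$
In the linearized experiment at $f_0$, the mean is $-L_{f_0}^{-1}\operatorname{div}(h\nabla u_{f_0})$, the target is $\int h\psi$, and $h$ ranges over a ball of $H^s(\Omega)$. Write
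$$a_N(T)=N^{-(2s+T)/(4s+8)}.$$

Nickl and Paternain [9] showed that root-sample estimation of $\Phi$ can fail. Liu, Chang and Hu [5] quantified the failure when the reference potential has a single critical point, a nondegenerate minimum with Hessian $H$. The effective dimension $T=\operatorname{tr}H/\lambda_{\max}(H)$ then gives the linearized rate $a_N(T)$, provided that $T<4$ and a compatibility condition fails. Their Conjecture 6.1 asserts that the same exponent governs shrinking neighborhoods in the nonlinear experiment.

Schubr [13] proved that conjecture for large $s$, and showed that on a small fixed ball the exponent is set by the infimum of $T$ over the ball. He also computed the effective dimension of a two-block linear saddle under local perturbations. All these effective dimensions are at least one.

Those results presuppose the critical structure of the unknown potential. Recovery of $f$ itself needs no such assumption [10, 12]. This raises two questions. What is the rate for $\Phi$ when only a Sobolev bound on $f$ is known? Does linearization still predict the local rate when there are several critical points?

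### 1.2 Main results

We use the classes
$$\mathcal F_R=\{f:\|f\|_{H^s(\Omega)}\le R,\ \inf f\ge1/R\},\qquad \mathcal F(f_*,\eta)=\{f:\|f-f_*\|_{H^s(\Omega)}\le\eta,\ \inf f>0\},$$
with $R$ large enough that $\mathcal F_R$ is nonempty. Like the full balls of [5, 13], they do not fix $f$ near $\partial\Omega$.

**Theorem 1.** *Let $d\ge3$ and $s\ge d+1$.*

*(a) For every $R$ there is $T>0$ such that $\mathcal R_N(\mathcal F_R)\lesssim a_N(T)$.*

*(b) For every $T>0$ there is $R$ such that $\mathcal R_N(\mathcal F_R)\gtrsim a_N(T)$.*

*In particular $e(\mathcal F_R)>s/(2s+4)$ for every $R$, and*
$$\lim_{R\to\infty}e(\mathcal F_R)=\frac{s}{2s+4}.$$

The limit does not depend on $d$, $\Omega$, $g$ or $\psi$. The proof of (a) also gives the rate $N^{-s/(2s+4)}$ for any compactly supported weight in $L^2$. On large balls, therefore, smoothness of $\psi$ yields a vanishing gain in the exponent.

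Part (b) follows from a local statement.

**Theorem 2.** *Let $d\ge3$, $s>d/2+1$ and $T>0$. Let $f_0\in C^\infty(\overline\Omega)$ be positive, and let $O\subset\Omega$ be an open set on which $\psi$ is not identically zero. There is a positive $f_*\in C^\infty(\overline\Omega)$, equal to $f_0$ outside $O$, such that for every $\eta>0$*
$$\mathcal R_N(\mathcal F(f_*,\eta))\gtrsim a_N(T).$$

Nothing of this kind occurs in the linearized experiment.

**Theorem 3.** *Let $d\ge2$ and $s>d/2+1$. At every positive $f_0\in C^\infty(\overline\Omega)$, the linearized minimax risk is $O(a_N(T))$ for every $T<1$.*

The critical set in Theorem 3 may be degenerate or infinite. The threshold one cannot be raised, since elongated ellipsoids give effective dimensions arbitrarily close to one in [5, Theorem 3.1]. Combining Theorems 2 and 3 answers the second question.

**Corollary 4.** *Let $d\ge3$, $s>d/2+1$ and $0<T<1$. There is a smooth reference $f_*$ whose linearized exponent is at least $(2s+1)/(4s+8)$, whereas*
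$$\lim_{\eta\downarrow0}e(\mathcal F(f_*,\eta))\le\frac{2s+T}{4s+8}.$$

The reference depends on $s$ and $T$, and it has several degenerate critical points. Corollary 4 thus shows that the principle behind Conjecture 6.1 does not extend to general references. The proofs also give a deterministic statement.

**Corollary 5.** *Let $d\ge3$ and $s>d/2+1$. An estimate $|\Phi(f)-\Phi(f')|\le C_R\|u_f-u_{f'}\|_2^\alpha$ holds on $\mathcal F_R$ for every $R$ when $\alpha=s/(s+2)$, and for no larger $\alpha$.*

We do not compute $e(\mathcal F_R)$ at a fixed radius. The lower bounds do not cover $d=2$. Nor do they cover conductivities known near $\partial\Omega$, because our alternatives have a thin tail that reaches the boundary.

### 1.3 Mechanism and organization

The rate is controlled by the solution $w$ of $\nabla u\cdot\nabla w=\psi$, and effective dimension $T$ corresponds to $T/2$ derivatives of $w$ in $L^2$.

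| experiment | assumption | effective dimension |
|---|---|---|
| linearized, or local nonlinear | one nondegenerate minimum | $\operatorname{tr}H/\lambda_{\max}(H)$, by [5, 13] |
| linearized | any smooth reference | at least $1$ |
| nonlinear, $d\ge3$ | Sobolev bound only | tends to $0$ as $R\to\infty$ |

Part I (Sections 2–3) proves the upper bounds. A gradient flow has zero entropy. Yomdin's theory [16] then limits the growth of area, which gives $w$ almost half a derivative at a smooth reference. The one-step estimator and the Fourier cutoff follow [5, 13].

Part II (Sections 4–8) proves Theorem 2. A slow passage past a saddle-node squeezes a flow tube in one direction and stretches it in another. Where the tube is thin, a perturbation that is small in $H^s$ can shear it by more than its thickness. After $k$ such shears the flow has mixed down to scale about $\delta^k$. The tube's volume is still at least $\delta^{C}$, with $C$ independent of $k$, so the effective dimension is $O(1/k)$.

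Amplifying small oscillations at a tangency is a known source of entropy and volume growth in finite smoothness [8, 16]. Related compositions of shears appear in [11, 15]. The difficulty here is that the flow must be the gradient of a Darcy potential, for a scalar conductivity and a prescribed source.

# Part I. Upper bounds

## 2 Regularity of the characteristic solution

In this part $s>d/2+1$, $p\in\mathcal F_R$ and $b=\nabla u_p$. Constants are uniform in $p$ unless stated otherwise.

Elliptic regularity bounds $u_p$ in $H^{s+1}(\Omega)$ and in $C^2(\overline\Omega)$. By the strong maximum principle and compactness of $\mathcal F_R$ in $C^1$, we have $u_p\le-c<0$ on $\operatorname{supp}\psi$. The field $b$ points outward on $\partial\Omega$, so the flow $X_t$ of $-b$ maps $\overline\Omega$ into itself for $t\ge0$.

Put $\psi_t=\psi\circ X_t^{-1}$ on $X_t(\Omega)$ and $\psi_t=0$ elsewhere. These functions are supported in $\{u_p\le-c\}$, hence in a fixed compact set $K_0\subset\Omega$. Since $\operatorname{div}(pb)=g>0$, Liouville's formula gives $\det DX_t\lesssim e^{-ct}$. Thus
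$$\|\psi_t\|_\infty\lesssim1,\qquad|\operatorname{supp}\psi_t|\lesssim e^{-ct},\qquad\|\nabla\psi_t\|_\infty\lesssim e^{Ct}.\tag{1}$$
Since $b\cdot\nabla\psi_t=\partial_t\psi_t$, the function $w_p=-\int_0^\infty\psi_t\,dt\in L^2$ solves $b\cdot\nabla w_p=\psi$ weakly.

**Lemma 6.** *(a) There is $\tau=\tau(R)\in(0,1/2)$ such that $\sup_{p\in\mathcal F_R}\|w_p\|_{H^\tau(\mathbb R^d)}<\infty$.*

*(b) If $p$ is smooth, then $w_p\in H^\tau(\mathbb R^d)$ for every $\tau<1/2$.*

*Proof.* Interpolating (1) gives $\|\psi_t\|_{H^\tau}\lesssim e^{-c(1-\tau)t/2+C\tau t}$. This is integrable for small $\tau$, which proves (a).

For (b), extend $u_p$ smoothly to a flat torus containing $\Omega$. Every recurrent point of its gradient flow is fixed, so $X_1$ has zero topological entropy by the variational principle. Kozlovski's formula [4], which rests on [16], states that a $C^\infty$ diffeomorphism $F$ of a closed manifold satisfies
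$$h_{\rm top}(F)=\lim_{j\to\infty}\frac1j\log\int\|(DF^j)^\wedge\|.$$
Here $\wedge$ denotes the induced map on the exterior algebra. By a change of variables, for every $\varepsilon>0$,
$$\|\nabla\psi_t\|_1\le\|\nabla\psi\|_\infty\int\|\operatorname{cof}DX_t\|\lesssim_{\varepsilon,p}e^{\varepsilon t}.$$
Together with (1) this gives, for $0<\beta<1$,
$$\|\psi_t(\cdot+y)-\psi_t\|_2^2\lesssim\min(e^{-ct},|y|e^{\varepsilon t})\le|y|^\beta e^{(\beta\varepsilon-(1-\beta)c)t}.$$
Take $\varepsilon$ small and integrate the square root in $t$. We obtain $\|w_p(\cdot+y)-w_p\|_2\lesssim|y|^{\beta/2}$ for every $\beta<1$, which implies (b). ∎

## 3 Regularized representers and risk

Fix $\chi\in C_c^\infty(\Omega)$ equal to one near $K_0$. Let $P_\lambda$ be the Fourier multiplier $\varphi(\cdot/\lambda)$, where $\varphi$ is smooth and even, equals one on the unit ball, and vanishes outside the ball of radius two. Put $Q_\lambda=I-P_\lambda$ and $w_{p,\lambda}=\chi P_\lambda w_p$.

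**Lemma 7.** *Suppose that $\|w_p\|_{H^\tau}\lesssim1$ with $0\le\tau\le1/2$. For $\lambda\ge1$,*
$$\|w_{p,\lambda}\|_{H^i}\lesssim\lambda^{i-\tau}\quad(i=1,2),\qquad|\langle h,\psi-b\cdot\nabla w_{p,\lambda}\rangle|\lesssim\lambda^{-s-\tau}\|h\|_{H^s}.$$

*Proof.* The first bound is immediate. For the second put $J=pb$, $q=h/p$ and $\tilde q=\chi q$. Then $\operatorname{div}(hb)=\mathcal Tq$, where $\mathcal T=J\cdot\nabla+g$. Extend $J$ and $g$ boundedly to $H^s(\mathbb R^d)$. The weak transport equation gives
$$\langle h,\psi-b\cdot\nabla w_{p,\lambda}\rangle=-\langle w_p,Q_\lambda(\chi\mathcal Tq)\rangle=-\langle w_p,[Q_\lambda,\mathcal T]\tilde q\rangle+\langle p\psi,Q_\lambda\tilde q\rangle+\langle w_p,Q_\lambda(qJ\cdot\nabla\chi)\rangle.$$
Normalize $\|h\|_{H^s}=1$. The second term is $O(\lambda^{-2s})$. The third decays faster than any power of $\lambda$, because its two factors have separated supports.

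Put $B=|\widehat J|+|\widehat g|$. The Fourier transform of the commutator at $\xi$ is bounded by a constant times
$$\int|\varphi(\xi/\lambda)-\varphi(\xi'/\lambda)|\,\langle\xi'\rangle\,B(\xi-\xi')\,|\widehat{\tilde q}(\xi')|\,d\xi'.$$
The product of the first two factors is $O(|\xi-\xi'|)$. It vanishes unless $|\xi'|\ge\lambda/2$ or $|\xi-\xi'|\ge\lambda/2$. Since $s>d/2+1$, both $\langle\cdot\rangle B$ and $\langle\cdot\rangle\widehat{\tilde q}$ are bounded in $L^1$. Young's inequality in each of the two regions therefore gives the $L^2$ bound $O(\lambda^{-s})$. The frequencies $|\xi|\ge\lambda/2$ thus contribute $O(\lambda^{-s-\tau})$ to the $H^{-\tau}$ norm.

If $|\xi|<\lambda/2$, both $|\xi'|$ and $|\xi-\xi'|$ exceed $\lambda/2$ on the support of the integrand. Cauchy–Schwarz bounds the integral by $O(\lambda^{1-2s})$. These frequencies contribute $O(\lambda^{1-2s+d/2-\tau})=O(\lambda^{-s-\tau})$. ∎

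Below we take $\lambda=N^{1/(2s+4)}$, so that $N^{-1/2}\lambda^{2-\tau}=\lambda^{-s-\tau}=a_N(2\tau)$.

*Proof of Theorem 3.* The statistic $\langle Y,L_{f_0}w_{f_0,\lambda}\rangle$ has mean $\langle h,b\cdot\nabla w_{f_0,\lambda}\rangle$ and standard deviation $O(N^{-1/2}\lambda^{2-\tau})$. Apply Lemmas 6(b) and 7. ∎

*Proof of Theorem 1(a).* Add and subtract an independent noise to obtain independent observations $Y_1,Y_2$ at noise level $\sqrt{2/N}$. Project $Y_1$ onto piecewise polynomials of degree $\lceil s\rceil$ on a grid of mesh $N^{-1/(2s+d+2)}$. From a countable dense subset of $\mathcal F_R$, choose $p$ so that $u_p$ is nearest to this projection up to $N^{-1}$. With $v=u_f-u_p$, the $H^{s+1}$ bound on potentials gives
$$\mathbb E_f\|v\|_2^2\lesssim N^{-2(s+1)/(2s+d+2)}.$$

Let $h=f-p$ and
$$\widehat\Phi=\Phi(p)+\langle Y_2-u_p,L_pw_{p,\lambda}\rangle.$$
Since $L_pv=-\operatorname{div}(h\nabla u_f)$, its bias given $Y_1$ is
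$$-\langle h,\psi-b\cdot\nabla w_{p,\lambda}\rangle+\int h\,\nabla v\cdot\nabla w_{p,\lambda}.$$
By Lemmas 6(a) and 7, the first term and the noise are $O(\lambda^{-s-\tau})$.

For the second term, multiply $\mathcal Tq=-L_fv$ by $q=h/p$. Since $J$ points outward, $\int q\,\mathcal Tq\ge\frac12\int gq^2$. Hence $\|h\|_2\lesssim\|v\|_{H^2}$. Interpolation now gives
$$\|\nabla v\|_2\lesssim\|v\|_2^{s/(s+1)},\qquad\|h\|_\infty\lesssim\|v\|_2^{(1-d/(2s))(s-1)/(s+1)}.$$
The expected absolute value of the second term is therefore $O(\lambda^{1-\tau}N^{-\gamma})$, where
$$\gamma=\frac12-\frac{d+2-s}{2s+d+2}\ge\frac12-\frac1{2s+4}\qquad(s\ge d+1).$$
This is again $O(\lambda^{-s-\tau})$. Conditioning on $Y$ removes the auxiliary randomization. ∎

For any $f,p\in\mathcal F_R$ we have $\langle f-p,b\cdot\nabla w_{p,\lambda}\rangle=\langle u_f-u_p,L_fw_{p,\lambda}\rangle$. Lemma 7 then gives $|\Phi(f)-\Phi(p)|\lesssim\lambda^{-s}+\lambda^2\|u_f-u_p\|_2$. Optimizing in $\lambda$ proves the positive half of Corollary 5.

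# Part II. The lower bound: mixing along a chain of saddle-nodes

Let $d\ge3$. Write points as $(\xi,z)$, with $\xi=(x,y,\zeta)\in\mathbb R\times\mathbb R\times\mathbb R^{d-3}$. When $d=3$, everything involving $\zeta$ is omitted. Fix an even integer $k\ge20$ and put
$$n=k+1,\qquad\kappa=1/k,\qquad m_0=\lceil s\rceil+8,\qquad r=6(m_0+3),\qquad M=2r.$$
Then fix $\mu>0$ sufficiently small in terms of $k$, $M$ and $d$.

Implied constants may depend on all these choices and on the reference. The exponents $C_0,C_1,C_2$ of Section 8 depend only on $s$ and $d$.

## 4 A harmonic model

Let $F_3(z)=\mu z^2/2$. Choose real polynomials $F_1,F_2$ with
$$F_1''(j)=(-1)^j\quad(1\le j\le n),\qquad F_1'+F_2'+(d-3)F_3'=\prod_{j=1}^n(z-j)^2.$$
Define
$$P=\operatorname{Re}F_1(z+ix)+\operatorname{Re}F_2(z+iy)+\sum_a\operatorname{Re}F_3(z+i\zeta_a).$$
This polynomial is harmonic and even in each coordinate of $\xi$. Its restriction $P_0(z)$ to the axis $\xi=0$ satisfies $P_0'=\prod_j(z-j)^2$. Its critical points on the axis are the saddle-nodes $o_j=(0,j)$, where
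$$D^2P(o_j)=\operatorname{diag}\big((-1)^{j+1},\ (-1)^j+(d-3)\mu,\ -\mu I,\ 0\big).\tag{2}$$
Thus $x$ expands at odd $j$, and $y$ expands at even $j$.

We record one property of the flow beyond the last critical point. On $\{y=\zeta=0\}$ write $P=P_0(z)+P_2(z)x^2/2+O(x^4)$. Along the level curve through $(0,z)$, for $z>n$,
$$|\nabla P|^2=(P_0')^2+\big(P_2^2+P_0'P_2'-P_0''P_2\big)x^2+O(x^4).$$
The bracket tends to one as $z\downarrow n$. Fix $z_e\in(n,n+\frac14)$ where it is positive, and fix a narrow smooth bump $\vartheta\ge0$ centered at $P_0(z_e)$. Let $D_P(\xi)=\int\vartheta(P)\,dt$ along the trajectory of $\nabla P$ through $(\xi,z_e)$. Since $dt=dP/|\nabla P|^2$,
$$\partial_x^2D_P(0)\ne0.\tag{3}$$

We next embed $P$ in a global solution, at first with an anisotropic conductivity. Building a metric from a potential and a transverse flux is an idea of Calabi [1].

**Lemma 8.** *There are a smooth function $U$ and a smooth, bounded, uniformly positive symmetric matrix field $\sigma$ on $\mathbb R^d$ with $\operatorname{div}(\sigma\nabla U)=0$, a cube $Q$, and a compact set $K\subset\operatorname{int}Q$ disjoint from the axis, such that:*

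1. *near $\Gamma=\{0\}\times[0,n+1]$, $U=P$ and $\sigma$ is a constant scalar;*
2. *the half-axis $z>n$ is a trajectory of $\nabla U$, and $\sigma$ is scalar outside $K$;*
3. *outside $Q$, $U=z$ and $\partial_z\sigma=0$; moreover $\sigma=1$ for large $|\xi|$.*

*Proof.* *The potential.* Modify $P_0$ outside a large interval so that it equals $z$ for large $|z|$ and has no new critical points. Add $P-P(0,z)$ times a cutoff in $z$ to obtain a function $\widetilde U$, even in $\xi$ and equal to $P$ near $\Gamma$.

Near $o_j$ we have $\partial_zP\ge c(z-j)^2-C|\xi|^2$ and $|\nabla_\xi P|^2\ge c|\xi|^2$. Let $V$ be $e_z$ plus a large multiple of $\nabla_\xi P$ cut off near the points $o_j$. Then $V$ is tangent to the axis, $V\cdot\nabla z=1$, and $V\cdot\nabla\widetilde U>0$ in a thin tube about the axis, except at the $o_j$.

Take a first integral $\phi$ of $V$, with $0\le\phi\le1$, that equals one near the axis and is supported in this tube. Put $U=\phi\widetilde U+(1-\phi)z$. Then $V\cdot\nabla U>0$ except at the $o_j$, and $U=z$ outside a compact set.

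*The flux.* In a thinner tube solve $\operatorname{div}(f_1\nabla U)=0$ along trajectories, starting from $f_1=1$ near $\Gamma$. The closed $(d-1)$-form corresponding to $f_1\nabla U$ has a primitive given by the radial homotopy in $\xi$. Cut off this primitive in $\xi$ and differentiate it. The result is a divergence-free field $J_1$ that equals $f_1\nabla U$ in a tube $\mathcal V$ and vanishes for large $|\xi|$. For large $|z|$ it is vertical and independent of $z$.

Next solve $\operatorname{div}(f_2V)=0$. As data for very negative $z$, take a nonnegative function of $\xi$ that vanishes near $0$ and equals one outside a very small ball. Then $f_2$ vanishes near the axis and is bounded below outside $\mathcal V$. For small $\epsilon>0$, the divergence-free field $J=\epsilon J_1+f_2V$ satisfies $J\cdot\nabla U>0$ except at the $o_j$.

*The conductivity.* Put
$$\sigma=\frac{J\otimes J}{J\cdot\nabla U}+\frac{J\cdot\nabla U}{|\nabla U|^2}\Big(I-\frac{\nabla U\otimes\nabla U}{|\nabla U|^2}\Big).$$
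This matrix is positive definite and satisfies $\sigma\nabla U=J$. It is scalar wherever $J$ is parallel to $\nabla U$, which holds near the axis and outside a compact set. Near $\Gamma$ it equals $\epsilon I$, so it extends across the $o_j$. ∎

Fix a smooth neighborhood $\mathcal N$ of $\Gamma$ whose closure lies in the region of property 1.

## 5 Aligning the invariant manifolds

### 5.1 Charts and matching conditions

We use the pseudo-stable manifold theorem [2, §5], [6] in the following form. Let $H$ be a symmetric matrix with no eigenvalue in $[\gamma,M\gamma]$, where $\gamma>0$. Let $G$ be a compactly supported $C^M$ field with sufficiently small Lipschitz constant. Then the points whose forward orbits under $H\cdot+G$ are $O(e^{\gamma t})$ form an invariant $C^M$ graph over the eigenspaces with eigenvalue below $\gamma$. The graph is jointly $C^M$ in parameters. These may range over a Hilbert space, since they can be appended as stationary variables.

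Let $b$ be near $\nabla P$ in $H^{M+d}(\mathcal N;\mathbb R^d)$. Near $o_j$, subtract the linear field (2) and cut off the remainder radially at a small fixed radius. For odd $j$ apply the theorem forward with $\gamma=\mu$, backward with $\gamma=2\mu$, and backward with $\gamma=\mu/(2M)$. This gives three locally invariant manifolds of $b$:

- a hypersurface $x=\alpha_j(y,\zeta,z)$;
- a hypersurface $y=\beta_j(x,\zeta,z)$;
- a two-dimensional surface inside the latter, on which $\zeta=\gamma_j(x,z)$.

For even $j$ exchange the roles of $x$ and $y$. Extend these manifolds by the flow to $|z-j|\le3/4$, near the axis. They define a $C^M$ chart
$$\Xi_j=(x-\alpha_j,\ y-\beta_j,\ \zeta-\gamma_j,\ z).$$
In this chart $\{x=0\}$, $\{y=0\}$ and the axis are invariant. For odd $j$ so is $\{y=\zeta=0\}$. When $b=\nabla P$, symmetry and the growth characterization give $\Xi_j=\mathrm{id}$.

Let $\tau_j=\Xi_{j+1}\circ\Xi_j^{-1}$ on the section $z=j+\frac12$, for $1\le j\le k$. The *matching coefficients* of $b$ are the Taylor coefficients at $0$, of order less than $r$, of $\tau_j^x(0,y,\zeta)$ and $\tau_j^y(x,0,\zeta)$, together with $\tau_j^\zeta(0)$.

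Along the axis of $\Xi_j$, the speed $b^z$ has a nondegenerate minimum near $z=j$. Call its value $\nu_j(b)$. Let $\mathcal O(b)$ list the matching coefficients and then the $\nu_j$. This is a $C^1$ map into a finite-dimensional space, and $\mathcal O(\nabla P)=0$.

Suppose that the matching coefficients vanish. Then consecutive axes coincide, and consecutive hypersurfaces agree up to $O(|\xi|^r)$ along them. Glue the charts by a partition of unity in $z$, keeping $\Xi_j$ on $|z-j|\le\frac14$. In the resulting chart $\Xi$ the axis is invariant, and
$$b^x|_{x=0}=O(|\xi|^r),\qquad b^y|_{y=0}=O(|\xi|^r).\tag{4}$$
The first derivatives of these restrictions are $O(|\xi|^{r-1})$.

### 5.2 A perturbation with localized response

Consider a smooth pair $(f,u)$, with $f$ scalar, near a compact piece of a trajectory of $\nabla u$ on which $\nabla u\ne0$. Use $C^M$ coordinates $(\bar\xi,l)$, where $l=u$ and $\bar\xi$ consists of first integrals that vanish on the trajectory. Write the volume element as $\omega\,d\bar\xi\,dl$, and put
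$$A=\omega f\,(\nabla\bar\xi_a\cdot\nabla\bar\xi_{a'})_{a,a'},\qquad m=\omega f|\nabla u|^2.$$
For smooth functions $\chi_1,\chi_2$ of $l$ supported inside the piece, define
$$\Delta_i=\operatorname{div}_{\bar\xi}\Big(\int\chi_iA(0,l)\,dl\ \nabla_{\bar\xi}\Big),\qquad B_i=\int\chi_i\frac{A(0,l)}{m(0,l)}\,dl,\qquad\mathcal Y=B_1\nabla\Delta_2-B_2\nabla\Delta_1.$$
These operators have constant coefficients.

**Lemma 9.** *Let $0<\varepsilon\le L\ll1$. Let $\Theta(\bar\xi)$ be smooth, supported in $|\bar\xi|\lesssim L$, with $|D^i\Theta|\lesssim a\varepsilon^{3-i}$. Put $v=\chi_1\Delta_2\Theta-\chi_2\Delta_1\Theta$. There are a function $h$ and a field $E$, supported within $O(L)$ of the piece, such that*
$$\operatorname{div}(h\nabla u+f\nabla v)=\operatorname{div}E$$
*and, for $i\le M-3$,*
$$|D^iv|\lesssim a\varepsilon^{1-i},\qquad|D^ih|\lesssim a\varepsilon^{-1-i},\qquad|D^iE|\lesssim La\varepsilon^{-i}.$$
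*Along the trajectory of $\nabla u$ labelled by $\bar\xi$,*
$$\int\nabla\bar\xi\cdot\nabla v\,dt=\mathcal Y\Theta(\bar\xi)+O(La),\tag{5}$$
*and the $i$th derivatives of the error are $O(La\varepsilon^{-i})$.*

*Proof.* In these coordinates
$$\omega\operatorname{div}(h\nabla u+f\nabla v)=\partial_l\big(mh/f+m\,\partial_lv\big)+\operatorname{div}_{\bar\xi}(A\nabla_{\bar\xi}v).$$
Define $h$ by
$$mh/f=-m\,\partial_lv-\int_{-\infty}^l\operatorname{div}_{\bar\xi}\big(A(0,l')\nabla_{\bar\xi}v\big)\,dl'.$$
The complete integral is $\Delta_1\Delta_2\Theta-\Delta_2\Delta_1\Theta=0$, so $h$ has compact support. Let $E$ have $\bar\xi$-components $\omega^{-1}(A(\bar\xi,l)-A(0,l))\nabla_{\bar\xi}v$ and zero $l$-component. The identity and the bounds follow.

The left side of (5) equals $\int m^{-1}A\nabla_{\bar\xi}v\,dl$. Freezing the coefficients at $\bar\xi=0$ gives (5). ∎

Apply this in the model, on a piece of the axis inside $|z-j-\frac12|<\frac18$. Label trajectories by their positions at $z=j+\frac12$. Then $m(0,l)$ is constant, and $A(0,l)$ is diagonal. Up to a common factor, its entries are $\exp(-2\int P_{aa}(0,z)\,dz/P_0'(z))$ for $a=x,y,\zeta$.

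By (2), these functions have different orders of growth as $z\downarrow j$. They are analytic, so they are linearly independent on every subinterval. We may therefore choose $\chi_1,\chi_2$ so that $B_1,B_2$ are the projections onto any two of the blocks $x,y,\zeta$. For the pairs $(x,y)$ and $(x,\zeta)$ we obtain, up to a positive constant,
$$\mathcal Y\Theta=(\partial_x\partial_y^2\Theta,\,-\partial_y\partial_x^2\Theta,\,0),\qquad\mathcal Y\Theta=(\partial_x\Delta_\zeta\Theta,\,0,\,-\nabla_\zeta\partial_x^2\Theta),\tag{6}$$
respectively.

### 5.3 The matching conditions are controllable

Let $\dot H^1$ be the completion of $C_c^\infty(\mathbb R^d)$ in the norm $\|\nabla\cdot\|_2$. For $h\in C_c^\infty(\mathcal N)$ let $\dot U[h]\in\dot H^1$ solve $\operatorname{div}(\sigma\nabla\dot U[h])=-\operatorname{div}(h\nabla U)$.

**Lemma 10.** *The linear map $h\mapsto D\mathcal O(\nabla P)\,\nabla\dot U[h]$ is onto.*

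*Proof.* Suppose that a vector field $e$ is supported in the $j$th gap, away from the cutoff balls. It moves the manifolds from $o_j$ and $o_{j+1}$ only through the flow. To first order, it therefore changes only the matching coefficients of $\tau_j$. The changes are the corresponding Taylor coefficients of
$$\bar\xi\longmapsto\int\nabla\bar\xi\cdot e\,dt.$$
In particular a coefficient of order $i$ changes by $O(\|e\|_{C^i})$.

Let a linear form annihilate the range. Suppose that it involves a matching coefficient, and choose one of maximal order $i$, say in the $j$th gap. By (6) there is a compactly supported $\Theta$ for which the corresponding coefficient of $\mathcal Y\Theta$ is one and all others vanish. Indeed, near the origin one can take $x$ times a polynomial in $(y,\zeta)$, or $y$ times a polynomial in $(x,\zeta)$, or $x^2$ times a linear function of $\zeta$.

Apply Lemma 9 to $\varepsilon^3\Theta(\cdot/\varepsilon)$, with $a=1$ and $L\asymp\varepsilon$. Then $\dot U[h]=v+w$, where $\operatorname{div}(\sigma\nabla w)=-\operatorname{div}E$. The energy estimate gives $\|\nabla w\|_2\lesssim\varepsilon$. Hence all derivatives of $\nabla w$ on $\mathcal N$ are $O(\varepsilon)$ at a fixed distance from the piece. Near the piece, Schauder estimates give $\|\nabla w\|_{C^{i'}}\lesssim\varepsilon^{1/2-i'}$ for $i'\le r$.

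Split $\nabla w$ by a fixed cutoff accordingly, and use (5). The value of the form on $h$, multiplied by $\varepsilon^i$, tends to the nonzero weight of the chosen coefficient. This is a contradiction, so the form is $\sum_jc_j\nu_j$.

Since $\nabla\partial_zP(o_j)=0$, we have $D\nu_j(\nabla P)e=e^z(o_j)$. Let $W$ be the decaying solution of $\operatorname{div}(\sigma\nabla W)=\sum_jc_j\partial_z\delta_{o_j}$. By reciprocity, $\nabla P\cdot\nabla W=0$ on $\mathcal N\setminus\{o_1,\dots,o_n\}$.

Near $o_j$, $W$ is a harmonic function plus a nonzero multiple of $c_j(z-j)|(\xi,z-j)|^{-d}$. The most singular term of $\nabla P\cdot\nabla W$ is therefore a nonzero multiple of
$$c_j\,(z-j)\,\big(\xi\cdot D_\xi^2P(o_j)\xi\big)\,|(\xi,z-j)|^{-d-2}.$$
Hence every $c_j$ vanishes. ∎

## 6 Realization by a scalar conductivity

We now place the model inside $O$. A rigid motion, a fixed dilation and an affine change of the potential affect the risk bounds only through constants. They leave the source positive and the boundary value constant.

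**Proposition 11.** *After such a change of coordinates, there are smooth positive scalar conductivities $f^\nu$, defined for $\nu\in\mathbb R^n$ near zero and continuous in $\nu$ in $C^\infty$, that equal $f_0$ outside $O$. Their potentials $u^\nu$ have the following properties.*

1. *On $\mathcal N$, $u^\nu$ is as close as we wish to $P$ in $H^{M+d+1}$, and $\psi$ is as close as we wish in $C^2$ to a fixed nonzero constant.*
2. *$\mathcal O(\nabla u^\nu)=(0,\nu)$.*
3. *For $\nu=0$, the trajectory through the point $(0,z_e)$ of the chart $\Xi$ reaches $\partial\Omega$ in finite time.*

*Proof.* By Lemma 10 choose a family $h_\theta=\sum_i\theta_ih_i$, with $h_i\in C_c^\infty(\mathcal N)$, as follows. If $U_\theta\in z+\dot H^1$ solves $\operatorname{div}((\sigma+h_\theta)\nabla U_\theta)=0$, then $\theta\mapsto\mathcal O(\nabla U_\theta)$ is a local diffeomorphism at zero. Let $K'\subset\operatorname{int}Q$ be a compact neighborhood of $K$, disjoint from the axis and from $\overline{\mathcal N}$. We approximate the family in three steps.

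*Step 1: compact support.* Replace $\sigma$ by $\sigma^\Lambda=1+\chi(z/\Lambda)(\sigma-1)$, where $\chi$ is a cutoff equal to one near zero and $\Lambda\to\infty$. By Lemma 8,
$$\operatorname{div}(\sigma^\Lambda e_z)-\operatorname{div}(\sigma e_z)=\Lambda^{-1}\chi'(z/\Lambda)(\sigma-1).$$
Its norm in $L^{2d/(d+2)}$ is $O(\Lambda^{1/d-1/2})$, which tends to zero. The Sobolev inequality and the energy estimate show that the solutions, minus $z$, converge in $\dot H^1$.

*Step 2: scalar coefficients.* Fix $\Lambda$. By the theorem of Marino and Spagnolo [7], every bounded uniformly positive symmetric matrix field is a $G$-limit of scalar coefficients that are uniformly bounded above and below. $G$-convergence is local and metrizable, and it follows from convergence almost everywhere [3]. We may therefore take smooth scalar approximations $a$ that equal $\sigma^\Lambda$ outside a fixed compact subset of $\operatorname{int}K'$.

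By locality, $a+h_\theta$ $G$-converges to $\sigma^\Lambda+h_\theta$. The solutions, minus $z$, converge weakly in $\dot H^1$. Off that compact subset they solve a fixed equation. The Caccioppoli inequality and Rellich's theorem then give strong convergence of the gradients in $L^2$ there, away from its boundary.

*Step 3: insertion into $\Omega$.* Fix $a$. By the volume bound of Section 2, almost every trajectory of $\nabla u_{f_0}$ reaches $\partial\Omega$ in finite time. Choose such a starting point in $O\cap\{\psi\ne0\}$. Take it as the origin, with $\nabla u_{f_0}(0)$ in the direction $e_z$.

On $\Omega/\epsilon$ use the conductivity $f_0(\epsilon\,\cdot)(a+h_\theta)$. Normalize each potential $u$ as $(u(\epsilon\,\cdot)-u_{f_0}(0))/(\epsilon|\nabla u_{f_0}(0)|)$. The normalized background $\bar u$ tends to $z$ locally smoothly as $\epsilon\to0$. The difference $w$ between the new potential and $\bar u$ lies in $H_0^1(\Omega/\epsilon)$ and solves
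$$\operatorname{div}\big(f_0(\epsilon\,\cdot)(a+h_\theta)\nabla w\big)=-\operatorname{div}\big(f_0(\epsilon\,\cdot)(a+h_\theta-1)\nabla\bar u\big).$$
The right side has fixed compact support. Weak convergence and convergence of the energies show that $w$ converges in $\dot H^1$ to the whole-space solution of Step 2, minus $z$.

*Conclusion.* In each step, local elliptic estimates bound all derivatives uniformly outside $K'$, up to the boundary in Step 3. The same holds for derivatives in $\theta$. Hence the final potentials approximate $U_\theta$ smoothly on $\overline{\mathcal N}$, in $C^1$ with respect to $\theta$. Outside $K'$, the gradient of $w$ approximates $\nabla(U_\theta-z)$ uniformly.

For close enough approximations, the inverse function theorem gives a small $\theta(\nu)$, continuous in $\nu$, at which $\mathcal O=(0,\nu)$. This proves properties 1 and 2.

The trajectory in property 3 follows the half-axis of the model until it is one unit above $Q$. It cannot return to $Q$. Indeed, the potential increases along it and, being a subsolution, is bounded on $Q$ by its values on $\partial Q$, which are close to those of $z$.

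Outside $Q$ the field is uniformly close to $\nabla\bar u$. In the original coordinates, the trajectory therefore starts near the origin and follows a field uniformly close to $\nabla u_{f_0}$. The trajectory of $\nabla u_{f_0}$ from the origin crosses $\partial\Omega$ transversally, so this one does too. ∎

We fix the approximation so close that three further properties hold for small $\nu$.

- In the chart $\Xi$, the derivative of $\nabla u^\nu$ is within $\mu$ of (2) on a fixed neighborhood of each $o_j$.
- In each gap, with the model's functions $\chi_1,\chi_2$ for the pair $(x,y)$, the operator $\mathcal Y$ is close to the first operator in (6).
- Let $D^\nu(\xi)=\int\vartheta(u^\nu)\psi\,dt$ along the trajectory through the point $(\xi,z_e)$ of the chart. By (3),
$$|\partial_x^2D^\nu|\ge c>0\quad\text{near }\xi=0.\tag{7}$$

The reference in Theorem 2 is $f_*=f^\nu$ at $\nu=0$.

## 7 Shears

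Let $\delta\downarrow0$. We work in the chart $\Xi$.

### 7.1 The tube

For small $\nu_j>0$, the axis trajectory passes $z=j$ in time $(c_j+o(1))\nu_j^{-1/2}$, where $c_j>0$. Choose $\nu=\nu(\delta)\to0$ so that these times are asymptotic to
$$(r-4)\log(1/\delta)\quad(j\le k),\qquad(r-1)\log(1/\delta)\quad(j=n).$$
Write $b^\nu=\nabla u^\nu$. Its $z$-component on the axis is at least $c/\log^2(1/\delta)$, so we can use $z$ as time.

By (4), the transverse linearization of $b^\nu$ along the axis is block triangular. Let $S(z)=\operatorname{diag}(\ell_x,\ell_y,S_\zeta)$ solve the linear equation given by its diagonal blocks, with
$$S(\tfrac34)=\operatorname{diag}(\delta^r,\ \delta^4,\ \delta^{4-3\kappa}I).$$
All but a bounded amount of time is spent near the points $o_j$. There the rates are within $d\mu$ of $\pm1$, $\mp1$ and $0$. Since $\mu$ is small in terms of $k$ and $r$, we obtain for $z\le k+\frac34$
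$$\delta^{r+\kappa}\le\ell_x,\ell_y\le\delta^{4-\kappa},\qquad\delta^{4-2\kappa}\le\|S_\zeta^{-1}\|^{-1}\le\|S_\zeta\|\le\delta^{4-4\kappa}.\tag{8}$$
On $|z-j-\frac12|\le\frac14$, for odd $j\le k$, we also have
$$\ell_x\ge\delta^{4+\kappa},\qquad\ell_y\le\delta^{r-\kappa}.\tag{9}$$
For even $j$ the same holds with $x$ and $y$ exchanged. On the last passage $\delta^{r+\kappa}\le\ell_x\le\delta^{1-\kappa}$, and $\ell_x(z_e)\ge\delta^{1+\kappa}$.

Use the normalized coordinates $W=(X,Y,Z)=S(z)^{-1}\xi$. For $z\le k+\frac34$, on bounded sets of $W$, the flow of $b^\nu$ satisfies
$$\|dW/dz\|_{C^1_W}=o(1).\tag{10}$$
To see this, write $b^{\nu,x}=x\lambda(\xi,z)+O(|\xi|^r)$ by (4), and note that $|\xi|\lesssim\delta^3$. The normalization removes $\lambda(0,z)$. What remains in the $X$ equation is $O(\delta^3)$ up to powers of $\log(1/\delta)$, in $C^1_W$. The $Y$ equation is the same. In the $Z$ equation, (8) bounds the terms linear in $(x,y)$ by $O(\delta^\kappa)$ and the quadratic terms by $O(\delta^3)$, up to the same logarithms.

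### 7.2 The perturbation

For odd $j\le k$, apply Lemma 9 to $(f^\nu,u^\nu)$ in the $j$th gap. Evaluate $\ell_x,\ell_y$ at $j+\frac12$ and put
$$\varepsilon=\delta\ell_x,\qquad a=10^j\ell_y,\qquad L=\delta^{4-5\kappa},$$
$$\Theta=c\,a\,\varepsilon^2\,\bar y\,\sin(\bar x/\varepsilon)\,\chi(\bar y/\varepsilon)\,\chi\big(|(\bar x,\bar\zeta)|/L\big).$$
Here $\chi$ is a cutoff equal to one near zero. Both cutoff factors equal one on bounded sets of $W$, by (8) and (9).

By (6), the coefficient of $\partial_x^2\partial_y$ in the $y$-component of $\mathcal Y$ is bounded away from zero. We can therefore choose a bounded $c$ so that, on those sets,
$$(\mathcal Y\Theta)^y=a\sin(\bar x/\varepsilon)+o(a).\tag{11}$$
For even $j$ exchange $x$ and $y$. Call the resulting functions $h_j,v_j,E_j$, and put
$$f=f^\nu+\sum_{j=1}^kh_j,\qquad b=\nabla u_f.$$

We have $a\lesssim\delta^{r-\kappa}$ and $\varepsilon\ge\delta^{5+\kappa}$. The choice of $r$ thus gives $\|h_j\|_{C^{m_0}}\to0$. Hence $f\to f_*$ in $C^{m_0}$, and $b\to\nabla u_{f_*}$ in $C^{m_0-1}$.

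Write $u_f=u^\nu+\sum_jv_j+w$. Then $w$ vanishes on $\partial\Omega$, and
$$L_fw=-\operatorname{div}\sum_j(E_j+h_j\nabla v_j).$$
Schauder estimates with Hölder exponent $\kappa/6$ give
$$\|w\|_{C^1}\lesssim\delta^{r+4-7\kappa},\qquad\|w\|_{C^2}\lesssim\delta^{r-1-8\kappa}.\tag{12}$$
By (8), $\nabla w$ contributes $O(\delta^{4-8\kappa})$ to $dW/dz$ and $O(\delta^{3-13\kappa})$ to its $W$-derivative, up to logarithms. Adding $\nabla w$ therefore preserves (10).

### 7.3 The section maps

Section $j$ is $\{z=j+\frac34\}$, for $0\le j\le k$. Consider the trajectories of $b$ that start in $[-2,2]^{d-1}$ on section $0$. Let $\pi_j$ be the value of $W$ on section $j$, and let $\Pi_j$ be the map from section $j-1$ to section $j$. Define, along these trajectories,
$$D=\int\vartheta(u_f)\,\psi\,dt.$$
From now on put $\Lambda=\delta^{-1-5\kappa}$.

**Lemma 12.** *For small $\delta$ the following hold.*

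*(a) The $\pi_j$ are bounded, and $\|D\Pi_j\|+\|(D\Pi_j)^{-1}\|\lesssim\Lambda$.*

*(b) The trajectories cross $\partial\Omega$ transversally, a bounded time after passing $z=z_e$.*

*(c) For every $(Y,Z)\in[-1,1]^{d-2}$ on section $0$,*
$$\int_{-1}^1|\partial_XD|\,dX\gtrsim\delta^{3-k}.$$

*Proof.* *One stage.* Away from the supports of the $v_j$, (10) shows that the flow is $o(1)$-close to the identity in $C^1$. Consider the $j$th gap, with $j$ odd. By (10), the coordinates $S(j+\frac12)^{-1}\bar\xi$ differ from $W$ by $o(1)$ there.

While a trajectory crosses the support of $v_j$, its label $\bar\xi$ changes by $O(a)$. Since $a=o(\varepsilon)$, this alters $\nabla v_j$ by only $o(a)$. The field $\nabla w$ is also $o(a)$. By (5) and (11), $\Pi_j$ is therefore the shear
$$(X,Y,Z)\longmapsto\big(X,\ Y+10^j\sin(X/\delta),\ Z\big),\tag{13}$$
preceded and followed by maps uniformly $o(1)$-close to the identity. For even $j$, $X$ and $Y$ are exchanged. In particular $|W|_\infty<10^j/2$ just before the $j$th shear.

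Now examine the Jacobian matrix of $dW/dz$ in an odd gap. We have $|D^2v_j|\lesssim a/\varepsilon$. By (8) and (9), the entries in the $Y$ row and the $X,Z$ columns are $O(\delta^{4-4\kappa}/\varepsilon)=O(\Lambda)$. The entries in the $Y$ column and the $X,Z$ rows are $O(\ell_y\delta^{-4-\kappa})=o(\Lambda^{-1})$, because $b$ is bounded in $C^1$. All other entries are $o(1)$.

Dividing the coordinate $Y$ by $\Lambda$ makes this matrix bounded. Gronwall's inequality in both time directions now proves (a).

*The last passage.* Here $\Xi=\Xi_n$, and $b^\nu$ leaves $\{x=0\}$ and $\{y=\zeta=0\}$ exactly invariant. The equation for $(y,\zeta)$ is thus linear homogeneous, apart from the error (12). Near $o_n$ its matrix has nonpositive symmetric part, by (2). Hence $|y|+|\zeta|\lesssim\delta^3$ throughout the passage.

As long as $X$ is bounded, $|\xi|\lesssim\delta^{1-\kappa}$, and the argument for (10) gives $dX/dz=o(1)$. So $X$ changes by $o(1)$. At $z=z_e$ all the trajectories lie within $o(1)$ of the axis. Proposition 11(3) and $b\to\nabla u_{f_*}$ give (b).

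*Counting.* Follow the segment $-1\le X\le1$. Suppose that, just before the shear (13), a subarc has $X$ covering $[-\frac12,\frac12]$. It contains at least $c/\delta$ subarcs with disjoint interiors joining $\sin(X/\delta)=-1$ to $\sin(X/\delta)=1$. After the shear, $Y$ covers $[-2,2]$ on each of them.

Iterate this with $X$ and $Y$ alternating. Since $k$ is even, we obtain $\gtrsim\delta^{-k}$ subarcs with disjoint interiors on each of which $X$ covers $[-1,1]$ at $z=z_e$. There $x$ covers $[-\delta^{1+\kappa},\delta^{1+\kappa}]$, and
$$D=D^\nu(x,0,0)+O(\delta^3)$$
by (12) and the bound on $(y,\zeta)$. By (7), $D$ oscillates by at least $c\delta^{2+2\kappa}\ge c\delta^3$ on each subarc. This proves (c). ∎

## 8 The alternative and the two-point bound

Put $\rho=\Lambda^{-k}=\delta^{k+5}$.

### 8.1 Higher derivatives

One stage of the flow takes time at most $2r\log(1/\delta)$. All but a bounded part of it is spent where $|Db|\le2$. The same is true of the stage from section $k$ to the boundary.

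The variational equations therefore bound the derivatives of the flow over one stage, up to order $m_0-1$, by powers of $\delta^{-1}$. The exponents depend only on $s$ and $d$. This remains true for hitting times, since $1/b^z\lesssim\log^2(1/\delta)$ in the chain, and it remains true in the normalized coordinates.

Call a function $G$ on one section *tame* if $|D^iG|\lesssim\delta^{-C_0i}$ for $0\le i\le m_0-2$. For a suitable $C_0=C_0(s,d)$, the following functions are tame:

- the entries of $\Lambda^{-1}D\Pi_j$ and $\Lambda^{-1}(D\Pi_j)^{-1}$, by Lemma 12(a);
- $D$, as a function on section $k$;
- $\exp(-\int g/f\,dt)$, with the integral taken over one stage.

Differentiate $G\circ\pi_j$ with respect to the coordinates on any section. The chain rule produces a derivative of $G$ and at most $k$ matrices $(D\Pi_i)^{\pm1}$. The result is $\delta^{-C_0}\rho^{-1}$ times a finite sum of products of tame functions, each with one fewer derivative available. By induction, let $H$ be any product of boundedly many tame functions. Then $i\le m_0-3$ successive derivatives of $H$, each taken on any section, are
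$$O(\delta^{-C_0i}\rho^{-i}).\tag{14}$$
The number of terms depends on $k$, but the exponent $C_0$ does not.

### 8.2 The alternative

Let $\chi\ge0$ be smooth, supported in $(-2,2)^{d-1}$ and equal to one on $[-1,1]^{d-1}$. On section $0$ define
$$G=\rho^2\chi\,\partial_X^2D,\qquad F=\rho^2\,\partial_X^2G.$$
Parametrize the tube by $(W,t)\mapsto\varphi_t(W)$, where $\varphi_t$ is the flow of $b$ started on section $0$. This map is injective because $u_f$ increases along trajectories. Let $\mathcal J(W,t)$ be the absolute value of its Jacobian.

Fix a small $t_0>0$ and a smooth function $\chi_0$ that vanishes for $t\le-t_0$ and equals one for $t\ge0$. Set
$$h(\varphi_t(W))=\chi_0(t)\,F(W)/\mathcal J(W,t),$$
and $h=0$ outside the tube. By Lemma 12(b), $h\in C^{\lceil s\rceil}(\overline\Omega)$.

**Lemma 13.** *There is $C_1=C_1(s,d)$ such that*
$$\|h\|_{H^s}\lesssim\delta^{-C_1}\rho^{-s},\qquad\Big|\int hb\cdot\nabla V\Big|\lesssim\delta^{-C_1}\rho^2\|V\|_{H^2}\quad(V\in H^2\cap H^1_0).$$
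*Moreover,*
$$\int h\,\vartheta(u_f)\,\psi\gtrsim\delta^{32}.$$

*Proof.* Since $\operatorname{div}(fb)=g$, Liouville's formula gives
$$\frac1{\mathcal J(W,t)}=\frac{f(\varphi_t(W))}{f(\varphi_0(W))\,\mathcal J(W,0)}\exp\Big(-\int_0^t\frac gf\,dt'\Big).$$
At a point of the tube let $j$ be the last section passed, with $j=0$ when $t<0$. Split the exponential into the completed stages and the current one.

The factor from the current stage, the map $\pi_j$, and $\mathcal J(\cdot,0)^{-1}$ have derivatives bounded by powers of $\delta^{-1}$, with exponents depending only on $s$ and $d$. Estimate (14) applies to $F$ and to the completed stages, as functions of $\pi_j$. Hence $|D^ih|\lesssim\delta^{-C_1}\rho^{-i}$ for $i\le\lceil s\rceil$. Interpolation gives the first bound.

For the second, integrate by parts in $t$, using $V|_{\partial\Omega}=0$, and then twice in $X$:
$$\int hb\cdot\nabla V=-\rho^2\iint\chi_0'(t)\,G(W)\,\partial_X^2\big[V(\varphi_t(W))\big]\,dt\,dW.$$
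Here $t\in[-t_0,0]$, and $|G|\lesssim\delta^{-2C_0}$ by (14). Changing variables back gives the bound, after increasing $C_1$.

Finally,
$$\int h\,\vartheta(u_f)\,\psi=\int FD\,dW=\rho^4\int\chi\,|\partial_X^2D|^2\,dW.$$
On each segment in Lemma 12(c), use $|D|\lesssim1$ and the inequality
$$\|D'\|_2^2\lesssim\|D\|_2\|D''\|_2+\|D\|_2^2.$$
It gives $\|\partial_X^2D\|_{L^2(-1,1)}\gtrsim\delta^{6-2k}$. The integral is therefore at least $c\rho^4\delta^{12-4k}=c\delta^{32}$. ∎

### 8.3 Proofs of the lower bounds

*Proof of Theorem 2.* Lemma 13 concerns the weight $\vartheta(u_f)\psi$. An exact symmetry of the equation converts it to $\psi$. Put
$$f'=(1+\delta\vartheta(u_f))f,\qquad h'=(1+\delta\vartheta(u_f))h.$$
Then $u_{f'}=\varpi(u_f)$, where $\varpi'=1/(1+\delta\vartheta)$ and $\varpi$ fixes the boundary value. Indeed $f'\nabla u_{f'}=f\nabla u_f$. Likewise $h'\nabla u_{f'}=h\nabla u_f$.

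The first two bounds of Lemma 13 therefore hold for $(f',h')$ as well. Also
$$\int h'\psi-\int h\psi=\delta\int h\,\vartheta(u_f)\,\psi\gtrsim\delta^{33}.$$
For each small $\delta$, one of the two pairs thus satisfies $|\int h\psi|\gtrsim\delta^{33}$. Denote that pair by $(f,h)$, and put
$$\tilde f=f+\delta^{C_1+1}\rho^sh.$$
Both $f$ and $\tilde f$ tend to $f_*$ in $H^s$. They lie in $\mathcal F(f_*,\eta)$ for small $\delta$, whatever $\eta>0$ is.

Let $v=u_{\tilde f}-u_f$ and $V=L_{\tilde f}^{-1}v$. Since $\tilde f$ is bounded in $C^1$, we have $\|V\|_{H^2}\lesssim\|v\|_2$. The identity $L_{\tilde f}v=-\operatorname{div}((\tilde f-f)\nabla u_f)$ gives
$$\|v\|_2^2=\int(\tilde f-f)\,\nabla u_f\cdot\nabla V.$$
Lemma 13 and $\delta\ge\rho^{1/k}$ now yield
$$\|u_{\tilde f}-u_f\|_2\lesssim\rho^{s+2},\qquad|\Phi(\tilde f)-\Phi(f)|\gtrsim\rho^{s+C_2/k},\qquad C_2=C_1+34.\tag{15}$$

Choose $\delta$ so that $\rho^{s+2}=N^{-1/2}$. The two laws of the observation then have bounded Kullback–Leibler divergence. The two-point bound [14, Chapter 2] gives
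$$\mathcal R_N(\mathcal F(f_*,\eta))\gtrsim\rho^{s+C_2/k}=a_N(2C_2/k).$$
The exponent $C_2$ depends only on $s$ and $d$. We may therefore choose $k>2C_2/T$ at the outset. ∎

*Proof of Theorem 1(b) and the corollaries.* For small $\eta$ and large $R$ we have $\mathcal F(f_*,\eta)\subset\mathcal F_R$. This gives Theorem 1(b). The limit follows because $e(\mathcal F_R)$ is nonincreasing in $R$.

Corollary 4 is Theorem 3 applied at the reference of Theorem 2.

If $\alpha>s/(s+2)$, choose $k$ with $s+C_2/k<\alpha(s+2)$. The pairs in (15) lie in one class $\mathcal F_R$, and they violate the estimate of Corollary 5 as $\rho\to0$. ∎
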